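# Small diffusivity asymptotics for one snapshot of a semilinear parabolic SPDE in two space dimensions: recovery of the reaction function and of the whole past

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semilinear parabolic stochastic partial differential equation on the unit square, driven by a $Q$-Wiener process and observed on a spatial grid at a single time. The reaction function, the noise level and the initial value are unknown. We show that, as the diffusivity $\nu$ tends to zero, this snapshot yields consistent estimators of the noise level, of the reaction function on all states visited, of the whole unobserved trajectory, and of the path of the driving noise. For Lipschitz reaction functions, the past can be recovered if and only if the noise is of trace class and the reaction function is affine on no interval. When the damping parameter of the noise is at least two, we also estimate the reaction function at the rate $\nu^{1/4}$, up to an arbitrarily small power of $\nu$. The exponent $1/4$ cannot be improved, even for one coefficient of the Allen–Cahn equation.

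**Keywords and phrases.** Backward problem, nonparametric estimation, reaction function, semilinear stochastic partial differential equations, single snapshot, small diffusivity.

## 1 Introduction

Parabolic stochastic partial differential equations (SPDEs) model quantities that spread, react and are randomly forced, such as sea surface temperature [19] and the concentration of signalling molecules in a cell [1]. In such systems the diffusion is often weak, and the reaction is the part one wishes to learn. For a survey of the statistical theory, see Cialenco [7].

Let $\mathbb T=[0,1]$ and $D=(0,1)^2$. We consider

$$
dX_t(x)=\{-\nu\mathcal AX_t(x)+f(X_t(x))\}\,dt+\sigma\,dW_t^Q(x),\qquad (t,x)\in\mathbb T\times D,\tag{1.1}
$$

with $X_0=\xi$ and zero Dirichlet boundary condition, where $x=(y,z)$ and $-\mathcal A=\Delta+\kappa\partial_y+\eta\partial_z$. The diffusivity $\nu\in(0,1)$, the coefficients $\kappa,\eta$ and the damping parameter $\alpha>0$ of $W^Q$ are known. The triple $(f,\sigma,\xi)$ is unknown, and $\nu\to0$.

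Gaudlitz and Reiß [13] introduced small diffusivity as a regime for estimating a reaction intensity. Tonaki, Kaino and Uchida [21], whose paper is our starting point, treated (1.1) with $f(u)=\theta_0u$. They estimated $\theta_0$ at rates up to $\nu^{1/2}$ from grids that become dense in both time and space. Nonlinear $f$ has been estimated by Hildebrandt and Trabs [15] over long time intervals, by Gaudlitz [12] and Altmeyer and Gaudlitz [2] through spatial ergodicity, and by Guo, Cialenco and Zhong [14] from spectral data. All these methods observe the evolution in time. Moreover, [2, 14, 15] work in one space dimension, and the assumptions of [12] exclude trace class noise.

Less is known about data from one time. Spatial power variations estimate parameters of the leading order part of the equation and are insensitive to $f$, see Cialenco, Kim and Pasemann [8]. Schlicke [20] and Liu and Liu [17] study identifiability of the drift from stationary second order statistics and from the invariant measure, respectively. Backward uniqueness theorems such as [6] compare solutions driven by the same noise, so they do not recover the past when the noise is unobserved.

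The purpose of this paper is to determine what one snapshot $X_1$ reveals under small diffusivity. We prove three results.

1. If $\alpha>1$ and $f$ is affine on no interval, grid values of $X_1$ consistently determine $\sigma$, the function $f$ on all visited states, the trajectory $\{X_t\}_{t\in\mathbb T}$ and the noise $\{W_t^Q\}_{t\in\mathbb T}$. No richness of the initial value is needed, and $\xi=0$ is allowed.
2. For Lipschitz $f$, both conditions are necessary for recovering the past, even when all parameters are known.
3. If $\alpha\ge2$, then $f$ can be estimated on the range of $X_1$ with rate exponent $1/4$, and this exponent is optimal.

The mechanism is as follows. For $\alpha>1$, the noise constantly creates small ripples on top of a slowly varying field. A ripple of wavelength $\sqrt{\nu u}$ survives for a time of order $u$, during which it is amplified at the rate $f'(X_t(x))$. The local spectrum of $X_1$ near $x$ is therefore a Laplace-type transform of the history of $f'(X_t(x))$. As $\nu\to0$, each neighbourhood contains more and more ripples, so one realization determines this spectrum.

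Several tools are borrowed. Testing an SPDE against concentrated kernels follows Altmeyer and Reiß [3]. Recovering the local strength of a random field from one realization is familiar from Lassas, Päivärinta and Saksman [16]. We also use Bony's paralinearization [5], Tikhonov regularization, Föllmer's pathwise covariation [11], discrete local times as in [10], and coupling by change of measure [22].

Section 2 states the results, and Section 3 contains the proofs.

## 2 Main results

### 2.1 Setting and notation

For $l\in\mathbb N^2$ and $x=(y,z)\in\mathbb R^2$, put

$$
\mu_l=\pi^2|l|^2,\qquad \lambda_l=\mu_l+\frac{\kappa^2+\eta^2}{4},\qquad \rho(x)=e^{-(\kappa y+\eta z)/2},
$$

$$
\varphi_l(x)=2\sin(\pi l_1y)\sin(\pi l_2z),\qquad e_l=\rho\varphi_l .
$$

Then $\mathcal Ae_l=\lambda_le_l$, and $\{e_l\}$ is an orthonormal basis of $\mathcal H=L^2(D,\rho^{-2}dx)$, whose inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The span of $\{e_l\}$ is dense in the space $C_0$ of continuous functions on $\overline D$ vanishing on $\partial D$. As in [21], let

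$$
W_t^Q=\sum_l\mu_l^{-\alpha/2}w_l(t)e_l
$$

with independent Brownian motions $w_l$. Its covariance is of trace class on $\mathcal H$ exactly when $\alpha>1$. We write $S_t=e^{-t\mathcal A}$ and $Z_t=\sigma\int_0^tS_{\nu(t-r)}\,dW_r^Q$.

The data are $\mathbb X_M=\{X_1(x):x\in\mathbb G\}$, where

$$
\mathbb G=\{(j/M_1,k/M_2):0\le j\le M_1,\ 0\le k\le M_2\},\qquad M=M_1\wedge M_2 .
$$

We use the following conditions, of which [A1] is assumed throughout.

**[A1]** $\sigma>0$, $f\in C^\infty(\mathbb R)$, $f(0)=0$ and $\sup f'<\infty$. The initial value is a non-random function $\xi\in C_c^\infty(\mathbb R^2)$ vanishing on $\partial D$.

**[A2]** There is no interval of positive length on which $f$ is affine.

**[B]** $M\ge\nu^{-1/2-b}$ for some $b>0$.

Every nonlinear real analytic $f$ satisfies [A2], for instance $u-u^3$ and $\sin u$. Condition [B] is what remains of the spatial condition [B1]$_{\beta,\infty}$ of [21] when the number of observation times is one.

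Under [A1], there is a unique solution in $C(\mathbb T;C_0)$ of

$$
X_t=S_{\nu t}\xi+\int_0^tS_{\nu(t-r)}f(X_r)\,dr+Z_t,
$$

see Chapter 7 of [9]. For $\alpha>1$, let $X^\circ$ be the solution without diffusion,

$$
X_t^\circ(x)=\xi(x)+\int_0^tf(X_r^\circ(x))\,dr+\sigma W_t^Q(x).
$$

The norm $\|\cdot\|_\infty$ is taken over all variables. We write $a\lesssim a'$ if $|a|\le Ca'$ with $C$ independent of $\nu$, and $a\sim a'$ if the reverse bound also holds. We write

$$
A\preceq r\quad\text{if}\quad |A|/r=O_{\mathbf P}(\nu^{-\epsilon})\ \text{ for every }\epsilon>0 .
$$

If $A$ and $r$ depend on further indices, this refers to the supremum of $|A|/r$ over them. We always take $\nu$ sufficiently small.

### 2.2 Local energies of the snapshot

Let $\alpha>1$ and set

$$
m=\lceil\alpha\rceil+2,\qquad p=2m+1-\alpha>6,\qquad \gamma=(\alpha-1)\wedge1,\qquad h=1/\lceil\nu^{-1/4}\rceil .
$$

Divide $D$ into squares of side $h$, and let $\mathcal B$ be the set of those not touching $\partial D$. Fix a grid point $x_B$ in each $B\in\mathcal B$, and put $\|u\|_B^2=h^{-2}\int_B\rho^{-2}u^2\,dx$, with inner product $\langle\cdot,\cdot\rangle_B$. On $\mathbb R^2$ define

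$$
G_t(x)=\frac1{4\pi t}\exp\Bigl(-\frac{|x+t(\kappa,\eta)|^2}{4t}\Bigr),\qquad K_t=\mathcal A^mG_t .
$$

For $\tau>0$, the filtered snapshot and its local energy are

$$
\widehat Y_\tau(x)=\frac1{M_1M_2}\sum_{x'\in\mathbb G}K_{\nu\tau}(x-x')X_1(x'),\qquad
\widehat H(\tau,B)=\frac{\|\widehat Y_\tau\|_B^2}{V_\tau},
$$

where $V_\tau=\frac{\Gamma(p-1)}{4\pi}(2\nu)^{-p}\tau^{1-p}$. With $k_\tau(u)=(p-1)\tau^{p-1}(\tau+u)^{-p}$, let

$$
H(\tau,x)=\sigma^2\int_0^1k_\tau(u)\exp\Bigl(2\int_{1-u}^1f'(X_r^\circ(x))\,dr\Bigr)du .\tag{2.1}
$$

Finally, put $\mathcal T=\{1+1/j:1\le j\le1/h\}$.

**Proposition 2.1.**

(1) *Let $\alpha>1$ and assume [B]. For some $c>0$,*

$$
\max_{\tau\in\mathcal T,\,B\in\mathcal B}|\widehat H(\tau,B)-H(\tau,x_B)|=O_{\mathbf P}(\nu^c).
$$

(2) *Let $\alpha\ge2$, $M\ge\nu^{-2}$ and $\tau\in\{\sqrt\nu,2\sqrt\nu\}$. Then*

$$
\widehat H(\tau,B)-H(\tau,x_B)-\zeta(\tau,B)\preceq\nu^{3/4}.
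$$

*Here the $\zeta(\tau,B)$ are centred Gaussian quadratic forms depending only on $\{w_l:\mu_l>1/\nu\}$, and $\operatorname{Var}\sum_Bc_B\zeta(\tau,B)\lesssim\nu\sum_Bc_B^2$ for all real $c_B$.*

### 2.3 Reconstruction of the equation and of its past

A *candidate* is a triple $\vartheta=(\varsigma,g,U)$ with $\varsigma>0$, $g\in C^2(\mathbb R)$, $g(0)=0$ and $U\in C(\mathbb T\times\overline D)$. Define $H_\vartheta$ by (2.1) with $\vartheta$ in place of $(\sigma,f,X^\circ)$.

Let $q(x,x')=\sum_l\mu_l^{-\alpha}e_l(x)e_l(x')$, and fix a dense sequence $\{x_i\}_{i\ge1}$ of distinct points in $D$. With $\Delta_k^nU=U_{k2^{-n}}-U_{(k-1)2^{-n}}$, define the penalty

$$
\begin{aligned}
J(\vartheta)={}&\varsigma+\varsigma^{-1}+\|g\|_{C^{5/2}(\mathbb R)}+\|U\|_{C^{\gamma/4}(\mathbb T\times\overline D)}\\
&+\sum_{i,j,n\ge1}2^{-i-j}\max_{k\le2^n}\Bigl|\sum_{k'\le k}\Delta_{k'}^nU(x_i)\,\Delta_{k'}^nU(x_j)-\varsigma^2q(x_i,x_j)k2^{-n}\Bigr| .
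\end{aligned}
$$

The last term forces $U$ to have the quadratic covariation of $\varsigma W^Q$. Let $(\widehat\sigma,\widehat f,\widehat X)$ minimize the contrast function

$$
\mathcal K(\vartheta)+\frac{J(\vartheta)}{\log(1/\nu)},\qquad
\mathcal K(\vartheta)=\max_{\tau\in\mathcal T,\,B\in\mathcal B}|\widehat H(\tau,B)-H_\vartheta(\tau,x_B)|+\max_{x\in\mathbb G}|X_1(x)-U_1(x)| .
$$

We use locally uniform $C^2$ convergence for $g$ and uniform convergence for $U$. Then $\mathcal K$ is continuous, and $J$ has compact sublevel sets by the Arzelà–Ascoli theorem and Fatou's lemma. Hence a measurable minimizer exists. Put

$$
\widehat W_t=\widehat\sigma^{-1}\Bigl(\widehat X_t-\widehat X_0-\int_0^t\widehat f(\widehat X_r)\,dr\Bigr).
$$

**Theorem 2.2.** *Let $\alpha>1$ and assume [A2] and [B]. As $\nu\to0$,*

$$
|\widehat\sigma-\sigma|+\sup_{u\in X(\mathbb T\times\overline D)}|\widehat f(u)-f(u)|+\|\widehat X-X\|_\infty+\|\widehat W-W^Q\|_\infty\xrightarrow{\ \mathbf P\ }0 .
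$$

**Remark 1.** In particular $\widehat X_0$ estimates $\xi$, and $f$ is recovered even at states that were visited earlier but do not occur in the snapshot. The function $f'$ need not be injective. Inverting (2.1) is severely ill-posed, and we claim neither a rate nor an efficient algorithm in Theorem 2.2.

### 2.4 Necessity of the conditions

Here $T_\nu$ denotes any measurable map from $C_0$ to $\mathcal H$. It may use the whole function $X_1$ and the true values of $f,\sigma,\xi$.

**Theorem 2.3.** *Fix $t\in(0,1)$.*

(1) *Let $\alpha\le1$ and let $f'$ be bounded. For every $\delta>0$ there is $c>0$ such that*

$$
\limsup_{\nu\to0}\ \sup_{T_\nu}\ \mathbf P\bigl(\|T_\nu(X_1)-X_t\|\le c\,\nu^{(\alpha-1)/2}\bigr)\le\delta .
$$

(2) *Let $\alpha>1$ and suppose that [A2] fails. Then no family $T_\nu$ satisfies $\|T_\nu(X_1)-X_t\|\to0$ in probability.*

Theorems 2.2 and 2.3 give the following characterization.

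**Corollary 2.4.** *Let $f'$ be bounded, assume [B], and fix $t\in(0,1)$. The state $X_t$ can be consistently estimated in $\mathcal H$ from $\mathbb X_M$ as $\nu\to0$ if and only if $\alpha>1$ and $f$ is affine on no interval.*

Thus the past of the linear equation of [21] cannot be recovered, while an arbitrarily small perturbation $\epsilon\sin u$ of its reaction term makes recovery possible when $\alpha>1$.

### 2.5 Optimal rate for the reaction function

On the range of the snapshot, $f$ has an explicit estimator. Fix $\epsilon\in(0,1/8)$, put $\ell=\nu^{1/4-\epsilon}$, and define

$$
\widehat a_B=\frac{p-2}{2\sqrt\nu}\Bigl(\frac{\widehat H(2\sqrt\nu,B)}{\widehat H(\sqrt\nu,B)}-1\Bigr),\qquad
\pi_B(v)=\frac{e^{-|X_1(x_B)-v|/\ell}}{\sum_{B'}e^{-|X_1(x_{B'})-v|/\ell}},
$$

with $\widehat a_B=0$ if its denominator vanishes. Let

$$
\widetilde f(u)=\int_0^u\sum_{B\in\mathcal B}\pi_B(v)\,\widehat a_B\,dv .
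$$

**Theorem 2.5.** *Let $\alpha\ge2$ and $\epsilon\in(0,1/8)$.*

(1) *If $M\ge\nu^{-2}$, then*

$$
\sup_{u\in X_1(\overline D)}|\widetilde f(u)-f(u)|=O_{\mathbf P}(\nu^{1/4-2\epsilon}).\tag{2.2}
$$

*This holds uniformly over sets of parameters on which $\sigma$, $1/\sigma$ and $\sup f'$ are bounded above and $f,\xi$ range over bounded subsets of $C^\infty(\mathbb R)$ and $C_c^\infty(\mathbb R^2)$.*

(2) *Let $\kappa=\eta=0$, $\xi=0$ and $f_\theta(u)=u-\theta u^3$. The total variation distance between the laws of $X_1$ under $\theta=1$ and under $\theta=1+\nu^{1/4+\epsilon}$ tends to zero.*

**Remark 2.** In the norm of (2.2), the two functions in (2) are at distance $\nu^{1/4+\epsilon}\|X_1\|_\infty^3$, and $\|X_1\|_\infty\to\|X_1^\circ\|_\infty>0$ in probability. Hence no estimator based on $X_1$ achieves an exponent larger than $1/4$ uniformly in $\theta\in[1,2]$. In terms of exponents, the nonparametric problem is no harder than this one-parameter problem. We do not determine the optimal exponent for $1<\alpha<2$.

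## 3 Proofs

We write $C^s$ for Hölder spaces, with $s$ not an integer, and $|u|_r^2=\sum_l\mu_l^r\langle u,e_l\rangle^2$. A term is *negligible* if it is $O_{\mathbf P}(\nu^k)$ for every $k$. We use the following standard facts.

1. *Gaussian estimates.* For independent centred Gaussian variables $g_l$, Sobolev embedding gives
$$
\mathbb E\Bigl\|\sum_lg_l\varphi_l\Bigr\|_{C^s}^k\lesssim\Bigl(\sum_l\mu_l^{s'}\operatorname{Var}g_l\Bigr)^{k/2},\qquad s'>s>0,\ k\ge1 .\tag{3.1}
$$
Every $L^k$ norm of a Gaussian polynomial of degree at most two is bounded by a multiple of its $L^2$ norm. If polynomially many (in $1/\nu$) variables have all $L^k$ norms $\lesssim r$, their maximum is $\preceq r$.

2. *Tame estimates* ([4], Section 2.8). For smooth $f$ and $s,r>0$,
$$
\|f(u)\|_{C^s}\le C(\|u\|_\infty)(1+\|u\|_{C^s}),\qquad
\|uv\|_{H^r}\lesssim\|u\|_{H^r}\|v\|_\infty+\|u\|_\infty\|v\|_{H^r}.\tag{3.2}
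$$

3. *Girsanov's theorem* ([9], Chapter 10). Let $X'$ solve (1.1) with an additional progressively measurable drift $u$, where $\int|u_t|_\alpha^2\,dt\le C$ almost surely for a constant $C$. If $X'$ and $X$ have the same initial value, their Kullback–Leibler divergence satisfies
$$
\mathrm{KL}(\operatorname{Law}X'\,\|\operatorname{Law}X)\le C/(2\sigma^2).\tag{3.3}
$$

### 3.1 Proof of Proposition 2.1

By Lemma 1 below, $\|X\|_\infty+\|X^\circ\|_\infty=O_{\mathbf P}(1)$. We may therefore assume that $f$ has compact support.

In both parts $M\sqrt{\nu\tau}\ge\nu^{-b}$, where $b=1$ in part (2). All estimates are uniform in the admissible $\tau$, in $B\in\mathcal B$ and in $x\in B$. Note that

$$
\operatorname{dist}(x,\partial D)\ge h,\qquad \frac{h^2}{\nu}\sim\nu^{-1/2},\qquad
\sqrt{V_\tau}\sim\sqrt\tau\,(\nu\tau)^{-p/2},\qquad \frac p2=m-\frac{\alpha-1}2 .
$$

For $t\le3$ and every multi-index $k$,

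$$
|\partial^kK_t(x)|\lesssim t^{-m-1-|k|/2}e^{-|x|^2/(8t)},\qquad K_t*G_r=K_{t+r},\qquad K_t*e_l=\lambda_l^me^{-t\lambda_l}e_l .\tag{3.4}
$$

Since $\mathcal A$ lowers the degree of a polynomial, convolution with $K_t$ annihilates polynomials of degree less than $m$.

**Step 1: Extension to the plane.** The series for $Z$ defines it on $\mathbb R^2$, with $\rho^{-1}Z$ periodic. Take $\chi\in C_c^\infty(\mathbb R^2)$ equal to one on $\overline D$, and solve

$$
\overline X_t=G_{\nu t}*\xi+\int_0^tG_{\nu(t-r)}*f(\overline X_r)\,dr+\chi Z_t .\tag{3.5}
$$

Convolution with $G_t$ is a contraction on $C^s(\mathbb R^2)$. Lemma 1, (3.2) and Gronwall's inequality, applied to the Picard iterates, give

$$
\sup_t\|\overline X_t\|_{C^s(\mathbb R^2)}=O_{\mathbf P}(1),\qquad s<\alpha-1 .\tag{3.6}
$$

In $D$, the difference $R=\overline X-X$ solves $\partial_tR=-\nu\mathcal AR+cR$ with $|c|\le\|f'\|_\infty$ and $R_0=0$. By the Feynman–Kac formula, $|R_t(x')|$ is at most $C\|\overline X\|_\infty$ times the probability that the diffusion with generator $-\nu\mathcal A$, started at $x'$, leaves $D$ before time one. Hence $R$ is negligible at distance at least $h/2$ from $\partial D$.

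**Step 2: Spatial discretization.** Put $t=\nu\tau$. By Step 1 and (3.4), we may replace $X_1$ by $\overline X_1$ in $\widehat Y_\tau(x)$ and sum over the full lattice, with negligible error.

A smooth Fourier cutoff gives $\overline X_1=u+u'$, where $u$ has spectrum in the ball of radius $M$ and $\|u'\|_\infty\lesssim M^{-s}\|\overline X_1\|_{C^s}$. As $M\sqrt t\ge1$, the contribution of $u'$ to both the lattice sum and the integral $K_t*\overline X_1$ is $O_{\mathbf P}(t^{-m}M^{-s})$.

By Poisson summation, the lattice sum and the integral for $u$ differ by

$$
\sum_{\omega\in2\pi(M_1\mathbb Z\times M_2\mathbb Z)\setminus\{0\}}\int K_t(x-x')u(x')e^{-i\omega\cdot x'}dx' .
$$

The function $u(x')e^{-i\omega\cdot x'}$ has spectrum in the annulus of radii $|\omega|/2$ and $2|\omega|$. It is therefore $\Delta^j$ of a function bounded by $C_j|\omega|^{-2j}\|u\|_\infty$. Integration by parts and (3.4) bound the sum by $O_{\mathbf P}(t^{-m}(tM^2)^{-j})$ for every $j\ge2$, so it is negligible. Letting $s\uparrow\alpha-1$, we obtain

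$$
\widehat Y_\tau(x)-K_{\nu\tau}*\overline X_1(x)\preceq\sqrt{V_\tau}\,\tau^{-1/2}\nu^{b(\alpha-1)} .\tag{3.7}
$$

**Step 3: Reduction to a scalar linear equation.** Let $Y_r=K_{\nu(\tau+1-r)}*\overline X_r$ and

$$
N_r=K_{\nu(\tau+1-r)}*Z_r=\sum_ln_l(r)e_l,\qquad
n_l(r)=\sigma\lambda_l^m\mu_l^{-\alpha/2}\int_0^re^{-\nu\lambda_l(\tau+1-u)}dw_l(u).
$$

By (3.4) and (3.5), up to a negligible term,

$$
Y_r(x)=K_{\nu(\tau+1)}*\xi(x)+\int_0^rK_{\nu(\tau+1-u)}*f(\overline X_u)(x)\,du+N_r(x).
$$

Taylor expansion of $\xi$ shows that the first term is $\lesssim\nu^{-(p-\gamma)/2}$. By Lemma 2 and (3.6), the integrand equals $f'(\overline X_u(x))Y_u(x)$ up to an error $\preceq(\nu(\tau+1-u))^{-(p-\gamma)/2}$. Since $p-\gamma>2$,

$$
Y_r(x)=N_r(x)+E_r(x)+\int_0^rf'(\overline X_u(x))Y_u(x)\,du,\qquad
E_r(x)\preceq\sqrt{V_\tau}\,\sqrt\tau\,(\nu\tau)^{\gamma/2}.
$$

This equation can be solved path by path:

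$$
Y_1=N_1+E_1+\int_0^1f'(\overline X_r)\exp\Bigl(\int_r^1f'(\overline X_u)\,du\Bigr)(N_r+E_r)\,dr .\tag{3.8}
$$

Put $\omega_r=\tau/(\tau+1-r)$, so that $\int_0^1\omega_r^2\,dr\le\tau$. Direct calculation and $p>6$ give

$$
\begin{aligned}
\sum_l\operatorname{Var}n_l(r)&\lesssim\nu^{-p}(\tau+1-r)^{1-p}\lesssim V_\tau\omega_r^4,\\
\max_l\operatorname{Var}n_l(r)&\lesssim\nu^{1-p}(\tau+1-r)^{2-p}\lesssim V_\tau\,\nu\tau\,\omega_r^4 .
\end{aligned}\tag{3.9}
$$

In particular $\|N_1\|_B\preceq\sqrt{V_\tau}$ and $\int_0^1\|N_r\|_B\,dr\preceq\tau\sqrt{V_\tau}$.

Let $a_r=f'(X_r^\circ(x_B))$ and define the signed measure

$$
\Lambda(dr)=\delta_1(dr)+a_r\exp\Bigl(\int_r^1a_u\,du\Bigr)dr .
$$

It satisfies $\Lambda([u,1])=\exp(\int_u^1a_r\,dr)$. Step 1 and Lemma 1 give $\overline X_r(x)-X_r^\circ(x_B)\preceq h^\gamma$. Hence (3.7) and (3.8) yield

$$
\Bigl\|\widehat Y_\tau-\int N_r\,\Lambda(dr)\Bigr\|_B\preceq\sqrt{V_\tau}\,d_\tau,\qquad
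d_\tau=\tau h^\gamma+\sqrt\tau(\nu\tau)^{\gamma/2}+\tau^{-1/2}\nu^{b(\alpha-1)} .
$$

In part (1), $d_\tau$ is bounded by a positive power of $\nu$. In part (2), $d_\tau\lesssim\nu^{3/4}$. With $C_{r,r'}=V_\tau^{-1}\langle N_r,N_{r'}\rangle_B$, we conclude that

$$
\widehat H(\tau,B)-\iint C_{r,r'}\,\Lambda(dr)\Lambda(dr')\preceq d_\tau .\tag{3.10}
$$

**Step 4: The mean of $C_{r,r'}$.** We claim that for $t\le6\nu$,

$$
\sum_l\lambda_l^{2m}\mu_l^{-\alpha}e^{-t\lambda_l}\varphi_l(x)^2=\frac{\Gamma(p)}{4\pi}\,t^{-p}\,(1+O(\nu)).\tag{3.11}
$$

Replacing $\lambda_l$ by $\mu_l$ changes the sum by $O(t^{1-p})$. Let $F$ be the inverse Fourier transform of $|\omega|^{2p-2}e^{-t|\omega|^2}$. Then $F(0)=\Gamma(p)t^{-p}/(4\pi)$ and $|F(x')|\lesssim t^{2-p}|x'|^{-4}$. Since $\varphi_l(x)^2=(1-\cos2\pi l_1y)(1-\cos2\pi l_2z)$, Poisson summation turns the modified sum into

$$
\sum_{n\in\mathbb Z^2}\bigl\{F(2n)-F(2n+(2y,0))-F(2n+(0,2z))+F(2n+2x)\bigr\}.
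$$

Apart from the term $F(0)$, every argument has modulus at least $2h$. The relative error is thus $O(t^2/h^4)=O(\nu)$, which proves (3.11).

It follows that $\mathbb EC_{r,r'}=\sigma^2\int_0^{r\wedge r'}k_\tau(1-u)\,du+O(\nu)$. By Fubini's theorem,

$$
\iint\mathbb E[C_{r,r'}]\,\Lambda(dr)\Lambda(dr')=\sigma^2\int_0^1k_\tau(1-u)\Lambda([u,1])^2du+O(\nu)=H(\tau,x_B)+O(\nu).\tag{3.12}
$$

**Step 5: The fluctuation of $C_{r,r'}$.** For a bounded function $\psi$ on $D$, put $\psi_{ll'}=\int_D\psi\varphi_l\varphi_{l'}$. Parseval's identity gives $\sum_{l'}\psi_{ll'}^2\le4\|\psi\|_{L^2}^2$. By Wick's formula and (3.9),

$$
\operatorname{Var}\int_D\psi\rho^{-2}N_rN_{r'}\le2\sum_{l,l'}\psi_{ll'}^2\operatorname{Var}n_l(r)\operatorname{Var}n_{l'}(r')\lesssim V_\tau^2\,\nu\tau\,\omega_r^4\omega_{r'}^4\|\psi\|_{L^2}^2 .\tag{3.13}
$$

Taking $\psi=h^{-2}\mathbf 1_B$, we see that all $L^k$ norms of $C'_{r,r'}=C_{r,r'}-\mathbb EC_{r,r'}$ are $\lesssim h\sqrt\tau\,\omega_r^2\omega_{r'}^2$.

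The measure $\Lambda$ depends on the noise, but its density on $[0,1)$ is bounded by a constant. Therefore

$$
\Bigl|\iint C'_{r,r'}\,\Lambda(dr)\Lambda(dr')-C'_{1,1}\Bigr|\lesssim\int_0^1|C'_{r,1}|\,dr+\int_0^1\!\!\int_0^1|C'_{r,r'}|\,dr\,dr'\preceq\tau h .
$$

Together with (3.10) and (3.12), this gives

$$
\widehat H(\tau,B)-H(\tau,x_B)-C'_{1,1}\preceq d_\tau .
$$

Since $C'_{1,1}\preceq h$, part (1) follows.

For part (2), let $\zeta(\tau,B)$ be $C'_{1,1}$ computed from the modes with $\mu_l>1/\nu$ only. The omitted modes have total variance $\lesssim\nu^{-p}\lesssim V_\tau\tau^4$, so $C'_{1,1}-\zeta(\tau,B)\preceq\tau^2\lesssim\nu$. The variance bound follows from (3.13), which also holds for the retained modes, with $\psi=h^{-2}\sum_Bc_B\mathbf 1_B$. ∎

#### 3.1.1 Auxiliary results on regularity and linearization

Let $X^\flat$ and $Z^\flat$ be defined as $X$ and $Z$, but driven only by the modes with $\mu_l\le1/\nu$.

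**Lemma 1.** *Let $\alpha>1$, $0<s<\alpha-1$, $0<\beta<1/2$ and $0<\gamma'<\gamma$.*

(1) *The norms $\|\rho^{-1}Z\|_{C^\beta(\mathbb T;C^s)}$ and $\|X\|_\infty$ are $O_{\mathbf P}(1)$.*

(2) *Almost surely, $X^\circ$ is $\beta$-Hölder in $t$ and $\gamma'$-Hölder in $x$, uniformly on $\mathbb T\times\overline D$.*

(3) $\|X-X^\circ\|_\infty+\|X-X^\flat\|_\infty\preceq\nu^{\gamma/2}$.

*Proof.* The $l$-th coefficients of $Z_t-Z_r$ and of $\sigma(W^Q_t-W^Q_r)$ have variance at most $\sigma^2\mu_l^{-\alpha}|t-r|$. So (3.1) and Kolmogorov's criterion give the bound on $Z$, and the same bound for $W^Q$ and $Z^\flat$.

The function $v=X-Z$ solves $\partial_tv=-\nu\mathcal Av+cv+f(Z)$ with $c\le\sup f'$. The maximum principle gives $\|v\|_\infty\lesssim\|\xi\|_\infty+\|f(Z)\|_\infty$. The same argument bounds $X^\flat$ and $X^\circ$. This proves (1), and (2) follows by Gronwall's inequality.

The $l$-th coefficient of $Z_t-\sigma W_t^Q$ is $-\nu\lambda_l\int_0^t\langle Z_r,e_l\rangle\,dr$. Hence the coefficients of both $Z-\sigma W^Q$ and $Z-Z^\flat$ have increments of variance $\lesssim\mu_l^{-\alpha}(1\wedge\nu\mu_l)|t-r|$. As before, both processes are $\preceq\nu^{\gamma/2}$ in the uniform norm.

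For $u\in C_0$, representing $S_tu$ by the stopped diffusion gives $\|S_tu-u\|_\infty\lesssim t^{\gamma'/2}\|u\|_{C^{\gamma'}}$. Subtract the integral equations, apply this bound to $\xi$ and $f(X_r^\circ)$, and use Gronwall's inequality. This proves (3). ∎

**Lemma 2.** *Let $0<s<\alpha-1$, $u\in C^s(\mathbb R^2)$ and $t\le3$. Then*

$$
\|K_t*f(u)-f'(u)\,K_t*u\|_\infty\le C(\|u\|_{C^s})\,t^{-m+(s+s\wedge1)/2}.
$$

*Proof.* Fix $x$ and put $F(v)=f(v)-f'(u(x))v$. The quantity to be bounded is $K_t*F(u)(x)$. Let $P(x')$ be the Taylor polynomial of $u(x+x')$ of degree $\lfloor s\rfloor$. Since $F'(u(x))=0$,

$$
|F(u(x+x'))-F(P(x'))|\le C|x'|^{s\wedge1}|x'|^s,\qquad |x'|\le1 .
$$

Let $P_1$ be the Taylor polynomial of $F\circ P$ at zero of degree $m-1$. Then

$$
|F(u(x+x'))-P_1(x')|\le C(|x'|^{s+s\wedge1}+|x'|^m)\qquad\text{for all }x'\in\mathbb R^2.
$$

As $K_t$ annihilates $P_1$, the claim follows from (3.4). ∎

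### 3.2 Proof of Theorem 2.2

Let $\vartheta^*=(\sigma,f^*,X^\circ)$, where $f^*$ is smooth, compactly supported, and equal to $f$ near the range of $X^\circ$. We first check that $J(\vartheta^*)<\infty$ almost surely. The Hölder norm is finite by Lemma 1. For $U=\sigma W^Q$, each maximum in $J$ has expectation $\lesssim2^{-n/2}$ by Doob's inequality. Passing to $X^\circ$ adds at most

$$
C2^{-n}\Bigl(1+\sum_k|\Delta_k^nW^Q(x_i)|+\sum_k|\Delta_k^nW^Q(x_j)|\Bigr),
$$

where the random constant $C$ does not depend on $i,j,n$. The factor after $C$ also has expectation $\lesssim2^{-n/2}$, so the series in $J$ converges.

The main point is the following uniqueness result, proved in Section 3.2.1.

**Proposition 3.1.** *Let $\alpha>1$ and assume [A2]. Almost surely, every candidate $(\sigma,g,U)$ with finite penalty such that $U_1=X_1^\circ$ and $g'(U)=f'(X^\circ)$ satisfies $U=X^\circ$.*

By Proposition 2.1-(1) and Lemma 1, $\mathcal K(\vartheta^*)\log(1/\nu)\to0$ and $\|X-X^\circ\|_\infty\to0$ in probability. Every sequence $\nu\to0$ has a subsequence along which both hold almost surely. Along it, the minimizer $\widehat\vartheta$ satisfies

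$$
\limsup J(\widehat\vartheta)\le J(\vartheta^*),\qquad \mathcal K(\widehat\vartheta)\to0 .
$$

Thus the minimizers are relatively compact. Every limit point $\vartheta=(\varsigma,g,U)$ has finite penalty and satisfies $U_1=X_1^\circ$ and $H_\vartheta(1+1/j,x)=H(1+1/j,x)$ for all $j$ and $x$.

Fix $x$ and put

$$
\phi(u)=\varsigma^2\exp\Bigl(2\int_{1-u}^1g'(U_r(x))\,dr\Bigr)-\sigma^2\exp\Bigl(2\int_{1-u}^1f'(X_r^\circ(x))\,dr\Bigr).
$$

The analytic function $\tau\mapsto\int_0^1(\tau+u)^{-p}\phi(u)\,du$ vanishes at all points $1+1/j$, hence on $(0,\infty)$. Differentiating at $\tau=1$ gives $\int_0^1(1+u)^{-p-k}\phi(u)\,du=0$ for all $k\ge0$. By the Weierstrass theorem, $\phi=0$. Setting $u=0$ gives $\varsigma=\sigma$, and differentiating in $u$ gives $g'(U)=f'(X^\circ)$.

Proposition 3.1 now yields $U=X^\circ$. The range of $X^\circ$ is an interval containing zero, and $g(0)=f(0)$, so $g=f$ on that range. Since this holds for every limit point, the four errors in the theorem tend to zero almost surely along the subsequence. This proves convergence in probability. ∎

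#### 3.2.1 Proof of Proposition 3.1

Let $p_t^D$ be the Dirichlet heat kernel of $\Delta$ on $D$. The continuous function $q$ satisfies

$$
q(x,x')=\frac{\rho(x)\rho(x')}{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}p_t^D(x,x')\,dt>0,\qquad x,x'\in D .
$$

Its matrices at distinct points are nondegenerate, because $\{e_l\}$ spans a dense subspace of $C_0$. By Girsanov's theorem, the law of $X^\circ$ at finitely many points is absolutely continuous with respect to that of a nondegenerate Brownian motion. Thus the following hold almost surely, in addition to $J(\vartheta^*)<\infty$.

(a) For every $t\in(0,1]$, the function $X_t^\circ$ is constant on no nonempty open subset of $D$. Indeed, for distinct $i,j,k$, the planar process $(X^\circ(x_i)-X^\circ(x_j),\,X^\circ(x_i)-X^\circ(x_k))$ does not hit the origin at a positive time.

(b) Every path $X^\circ(x_i)$ has the property in Lemma 3 below.

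We fix such a realization, and the rest of the argument is deterministic. Put $\Xi=f''(X^\circ)$, $\widetilde\Xi=g''(U)$ and $O=\{\Xi\ne0\}\subset\mathbb T\times\overline D$. By (a) and [A2], the section of $O$ at each time $t>0$ is open and dense.

**Step 1: $\widetilde\Xi=\Xi$.** The dyadic covariations of both $U$ and $X^\circ$ at $(x_i,x_j)$ equal $\sigma^2q(x_i,x_j)t$. By a first order Taylor expansion, the covariation of $f'(X^\circ(x_i))$ and $f'(X^\circ(x_j))$ is

$$
\sigma^2q(x_i,x_j)\int_0^t\Xi_r(x_i)\Xi_r(x_j)\,dr .
$$

The same holds for $g'(U)$ with $\widetilde\Xi$. Since $g'(U)=f'(X^\circ)$ and $q>0$, continuity gives

$$
\Xi_t(x)\Xi_t(x')=\widetilde\Xi_t(x)\widetilde\Xi_t(x')\qquad\text{for all }t,x,x'.
$$

So for each $t$, either $\widetilde\Xi_t=\Xi_t$ or $\widetilde\Xi_t=-\Xi_t$. These alternatives define two closed subsets of $(0,1]$, which are disjoint because $\Xi_t\not\equiv0$. At $t=1$ we have $U_1=X_1^\circ$, so $g'=f'$ on a nondegenerate interval, namely the range of $X_1^\circ$. Hence $\widetilde\Xi_1=\Xi_1$, and the claim follows by connectedness and continuity.

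**Step 2: $R=U-X^\circ$ is locally constant on $O$.** On a small connected neighbourhood of a point of $O$, we can invert $g'$ and write $U=\phi(X^\circ)$ with $\phi=(g')^{-1}\circ f'$. There $\phi'(X^\circ)=\Xi/\widetilde\Xi=1$, so $\phi$ is a translation on the interval of values taken by $X^\circ$.

**Step 3: $R=\chi(X^\circ)$ for a continuous function $\chi$ of bounded variation.** For $\delta\ge0$, define

$$
\Phi_\delta(v)=\int_0^v\mathbf 1\{|f''(u)|>\delta\}\,du,\qquad
\widetilde\Phi_\delta(v)=\int_0^v\mathbf 1\{|g''(u)|>\delta\}\,du .
$$

Let $\delta>0$. The function $\Phi_\delta(X^\circ)-\widetilde\Phi_\delta(U)$ is locally constant on $O$ by Steps 1 and 2. On $\{|\Xi|<\delta\}$, each of its two terms is locally constant. It is therefore constant on $\mathbb T\times\overline D$, and it vanishes on $\{1\}\times\partial D$. Letting $\delta\downarrow0$ gives $\Phi_0(X^\circ)=\widetilde\Phi_0(U)$.

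Since $O$ is dense, $g''$ vanishes identically on no open subinterval of the range of $U$. So $\widetilde\Phi_0$ is strictly increasing on that range, and we may take $\chi(v)=\widetilde\Phi_0^{-1}(\Phi_0(v))-v$.

**Step 4: $R(x_i)$ has zero quadratic variation.** Fix $i$ and a dyadic number $\delta\in(0,1)$. By compactness, $[\delta,1]$ can be partitioned into finitely many dyadic intervals $I$, each with an index $j$ such that $|x_j-x_i|<\delta$ and $I\times\{x_j\}\subset O$.

On $I$, the function $R(x_j)$ is constant. Thus the increments of $R(x_i)$ are those of

$$
\{U(x_i)-U(x_j)\}-\{X^\circ(x_i)-X^\circ(x_j)\}.
$$

Hence $I$ contributes at most

$$
4\sigma^2|I|\,\{q(x_i,x_i)-2q(x_i,x_j)+q(x_j,x_j)\}
$$

to $\limsup_n\sum_k(\Delta_k^nR(x_i))^2$. The interval $[0,\delta]$ contributes at most $4\sigma^2q(x_i,x_i)\delta$. Letting $\delta\to0$ proves the claim.

**Step 5: Conclusion.** Let $w=X^\circ(x_i)$, and let $L_n$ and $L$ be as in Lemma 3. For continuous $\psi$, Step 3 gives

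$$
\sum_k\psi(w_{k2^{-n}})\,\Delta_k^nR(x_i)\,\Delta_k^nw=\int\psi L_n\,d\chi+o(1)\longrightarrow\int\psi L\,d\chi .
$$

The left side tends to zero by Step 4 and the Cauchy–Schwarz inequality. Thus $L\,d\chi=0$, and $\chi$ is constant on the range of $w$. Therefore $R_t(x_i)=R_1(x_i)=0$ for all $t$ and $i$, so $R=0$. ∎

#### 3.2.2 Auxiliary result on local time

For $w\in C(\mathbb T)$, let $I_k^n$ be the interval between $w_{(k-1)2^{-n}}$ and $w_{k2^{-n}}$, including only its lower endpoint. Put $L_n(u)=\sum_k|\Delta_k^nw|\,\mathbf 1\{u\in I_k^n\}$.

**Lemma 3.** *For almost every path $w$ of a Brownian motion with positive variance, $L_n$ converges uniformly to a continuous function $L$ that is positive on $(\min w,\max w)$.*

*Proof.* We may assume that $w$ is standard. Let $L$ be its occupation density. Continuity and positivity of $L$ are the theorems of Trotter and Ray, see Chapter 6 of [18].

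Write $L_n=L_n^++L_n^-$, where $L_n^+(u)=\sum_k|w_{k2^{-n}}-u|\,\mathbf 1\{u\in I_k^n\}$. By time reversal, it suffices to show that $L_n^+\to L/2$ uniformly. Put $\delta=2^{-n}$ and $[r]=\delta\lfloor r/\delta\rfloor$. Tanaka's formula and its discrete counterpart give

$$
L_n^+(u)-\tfrac12L(u)=\int_0^1\bigl(\mathbf 1\{w_r>u\}-\mathbf 1\{w_{[r]}>u\}\bigr)dw_r .
$$

Let $o_n$ be the modulus of continuity of $w$ at $\delta$. The quadratic variation of this integral is at most $2o_n\|L\|_\infty$, which is eventually less than $\delta^{1/3}$. The exponential martingale inequality and the Borel–Cantelli lemma show that eventually $|L_n^+-L/2|\le\delta^{1/10}$ on $\delta^4\mathbb Z\cap[-n,n]$.

The probability that two of the values $w_{k\delta}$ are within $\delta^4$ of each other is $O(\delta^{3/2})$. So eventually each closed cell of the grid $\delta^4\mathbb Z$ contains at most one of them. Then $L_n^+$ oscillates by at most $\delta^3+2o_n$ on each cell, which completes the proof. ∎

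### 3.3 Proof of Theorem 2.3

#### 3.3.1 Proof of (1)

**Step 1: An entropy bound.** Let $P_r$ be the transition kernel of (1.1), and put $r_0=1-t$. We show that

$$
\mathrm{KL}\bigl(P_{r_0}(u,\cdot)\,\|\,P_{r_0}(u',\cdot)\bigr)\lesssim\nu^{-\alpha}\|u-u'\|^2 .\tag{3.14}
$$

In this step, let $X$ start from $u$, and solve

$$
\partial_rE=-\nu\mathcal AE+\frac{f(X+(r_0-r)E)-f(X)}{r_0-r},\qquad E_0=\frac{u'-u}{r_0}.
$$

The nonlinearity is Lipschitz in $E$ with constant $\|f'\|_\infty$. The energy inequality gives the deterministic bound

$$
\sup_r\|E_r\|^2+\nu\int_0^{r_0}\|\mathcal A^{1/2}E_r\|^2dr\lesssim\|u-u'\|^2 .
$$

As $\alpha\le1$, we have $\mu_l^\alpha\le\nu^{-\alpha}(1+\nu\lambda_l)$. Therefore $\int_0^{r_0}|E_r|_\alpha^2\,dr\lesssim\nu^{-\alpha}\|u-u'\|^2$.

The process $X_r+(r_0-r)E_r$ starts from $u'$, solves (1.1) with the additional drift $-E$, and ends at $X_{r_0}$. Thus (3.14) follows from (3.3).

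**Step 2: Resampling a band of modes.** Fix $R\ge1$. Constants below do not depend on $R$. Let $\mathcal S=\{l:R\le\nu\lambda_l\le2R\}$, let $\Pi$ be the projection onto these modes, and put

$$
n=\#\mathcal S\sim R/\nu,\qquad v=\nu^\alpha R^{-1-\alpha}.
$$

For $l\in\mathcal S$, the variance of $\langle Z_r,e_l\rangle$ is $\lesssim v$ for all $r$, and $\sim v$ for $r=t$.

On $[0,t]$, let $X'$ and $Z'$ be obtained by replacing $\{w_l\}_{l\in\mathcal S}$ with independent copies. Gronwall's inequality gives $\mathbb E\|X_r-X_r'\|^2\lesssim nv$. The variable $F=\Pi(X_t-Z_t)-\Pi(X_t'-Z_t')$ satisfies

$$
\|F\|\lesssim\int_0^te^{-R(t-r)}\|X_r-X_r'\|\,dr,\qquad\text{so}\qquad \mathbb E\|F\|^2\lesssim nv/R^2 .\tag{3.15}
$$

**Step 3: A Fano-type argument.** Given both noises on $[0,t]$, draw $Y$ from $P_{r_0}(X_t,\cdot)$ under $\mathbf P_1$, and from $P_{r_0}(X_t',\cdot)$ under $\mathbf P_2$. Under $\mathbf P_1$, the pair $(X_t,Y)$ has the law of $(X_t,X_1)$. By (3.14),

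$$
\mathrm{KL}(\mathbf P_1\|\mathbf P_2)\lesssim nR^{-1-\alpha}.
$$

Let $A$ be the event that both $\|T_\nu(Y)-X_t\|$ and $\|F\|$ are at most $c_1\sqrt{nv}$. On $A$,

$$
\|\Pi Z_t-\Pi(T_\nu(Y)-X_t'+Z_t')\|\le2c_1\sqrt{nv}.
$$

Under $\mathbf P_2$, the Gaussian vector $\Pi Z_t$ is independent of $(Y,X',Z')$. Multiplying the maximum of its density by the volume of a ball gives $\mathbf P_2(A)\le(Cc_1)^n$. We fix $c_1$ so that this is at most $e^{-n}$.

Now use $\mathbf P_1(A)\log(1/\mathbf P_2(A))\le\mathrm{KL}(\mathbf P_1\|\mathbf P_2)+\log2$ and (3.15). They give

$$
\mathbf P\bigl(\|T_\nu(X_1)-X_t\|\le c_1\sqrt{nv}\bigr)\lesssim R^{-1-\alpha}+n^{-1}+R^{-2}.
$$

Since $nv\sim R^{-\alpha}\nu^{\alpha-1}$, the result follows by choosing $R$ large. ∎

#### 3.3.2 Proof of (2)

Suppose that $f'=\theta$ on $(u_0-3\delta,u_0+3\delta)$. Choose $\psi\in C_c^\infty((0,1)\times D)$ with $\|\psi\|_\infty\le\delta$ and $\psi_t\ne0$. Put $k=\partial_r\psi+\nu\mathcal A\psi-\theta\psi$, and let $X'$ solve (1.1) with the additional deterministic drift $k$. On the event

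$$
A_\nu=\{|X-u_0|<2\delta\text{ on }\operatorname{supp}\psi\},
$$

uniqueness gives $X'=X+\psi$. In particular $X_1'=X_1$ and $X_t'=X_t+\psi_t$ there.

The law of $W^Q$ has full support among the paths in $C(\mathbb T;C_0)$ starting from zero. The map $W^Q\mapsto X^\circ$ is continuous and onto the paths starting from $\xi$. By Lemma 1,

$$
\liminf_{\nu\to0}\mathbf P(A_\nu)\ge\mathbf P(|X^\circ-u_0|<\delta\text{ on }\operatorname{supp}\psi)>0 .
$$

Since $\psi$ is smooth with compact support, $\int_0^1|k_r|_\alpha^2\,dr$ is bounded in $\nu$. By the Cameron–Martin formula, the law of $X'$ has a density with bounded second moment with respect to the law of $X$. So if $\|T_\nu(X_1)-X_t\|\to0$ in probability, then also $\|T_\nu(X_1')-X_t'\|\to0$ in probability. On $A_\nu$, the sum of these two errors is at least $\|\psi_t\|>0$, a contradiction. ∎

### 3.4 Proof of Theorem 2.5

#### 3.4.1 Proof of (1)

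We may again assume that $f$ has compact support. All constants here and in Section 3.1 depend on the parameters only through the bounds listed in the theorem, which gives the uniformity.

**Step 1: A regression model.** We have $\int_0^\infty k_\tau(u)\,du=1$ and $\int_0^\infty uk_\tau(u)\,du=\tau/(p-2)$. By Lemma 1, the exponential in (2.1) is $1+2uf'(X_1^\circ(x))+O(u^{1+\beta})$ for every $\beta<1/2$, with a random constant. Hence, for $\tau\sim\sqrt\nu$,

$$
H(\tau,x)-\sigma^2\Bigl(1+\frac{2\tau}{p-2}f'(X_1(x))\Bigr)\preceq\nu^{3/4}.
$$

Proposition 2.1-(2) gives $\zeta(\tau,B)\preceq\sqrt\nu$ and

$$
\widehat a_B-f'(X_1(x_B))-\varepsilon_B\preceq h,\qquad
\varepsilon_B=\frac{p-2}{2\sigma^2\sqrt\nu}\bigl\{\zeta(2\sqrt\nu,B)-\zeta(\sqrt\nu,B)\bigr\}.\tag{3.16}
$$

The family $\{\varepsilon_B\}$ is independent of $X^\flat$. It satisfies $\operatorname{Var}\sum_Bc_B\varepsilon_B\lesssim\sum_Bc_B^2$ and $\varepsilon_B\preceq1$.

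**Step 2: The design.** Put $U=X_1^\flat$, $I=[\min U-\ell,\max U+\ell]$ and

$$
\Sigma(v)=\sum_Be^{-|U(x_B)-v|/\ell},\qquad \pi_B^\flat(v)=e^{-|U(x_B)-v|/\ell}/\Sigma(v).
$$

Here $\gamma=1$. By Lemma 1, with probability tending to one,

$$
|U(x)-U(x')|\le\frac{\ell}{10h}\bigl(|x-x'|+h\bigr)\qquad\text{for all }x,x'\in\overline D .\tag{3.17}
$$

We work on this event, which depends only on $X^\flat$. Every point of $\overline D$ lies within $3h$ of some $x_B$, so $\Sigma\gtrsim1$ on $I$. Also $|I|\lesssim\ell/h$.

Let $0\le v\le\max U-\ell$. By (3.17), the disc of radius $9h(\max U-v)/\ell$ around a maximizer lies in $\overline D$, and $U\ge v$ on it. Since $U=0$ on $\partial D$, each horizontal line meeting this disc contains a point where $U=v$. Lines spaced $7h$ apart then give distinct squares with $|U(x_B)-v|\le\ell$. Therefore $\Sigma(v)\gtrsim(\max U-v)/\ell$. Negative levels are treated in the same way, and we obtain

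$$
\int_I\frac{dv}{\Sigma(v)}\lesssim\ell\log(1/\nu).\tag{3.18}
$$

**Step 3: Bias and stochastic error.** Since $\|X_1-U\|_\infty\preceq h^2$, we have $X_1(\overline D)\subset I$ with probability tending to one, and

$$
\pi_B(v)/\pi_B^\flat(v)-1\preceq h .\tag{3.19}
$$

For $v\in I$, the squares with $|U(x_B)-v|>\ell\log(1/\nu)$ have total $\pi^\flat$-weight $\lesssim h^{-2}\nu\lesssim\sqrt\nu$. Thus $\sum_B\pi_B(v)f'(X_1(x_B))-f'(v)\preceq\ell$ on $X_1(\overline D)$.

Put $c_B(u)=\int_0^u\pi_B^\flat(v)\,dv$. By (3.16), (3.19) and $f(0)=0$,

$$
\widetilde f(u)-f(u)-\sum_Bc_B(u)\varepsilon_B\preceq\ell,\qquad u\in X_1(\overline D).
$$

For $u\in I$, the Cauchy–Schwarz inequality and (3.18) give

$$
\sum_Bc_B(u)^2\le2\ell\sum_B\int_I\frac{e^{-|U(x_B)-v|/\ell}}{\Sigma(v)^2}\,dv\lesssim\ell^2\log(1/\nu).
$$

Conditioning on $X^\flat$, we get $\sum_Bc_B(u)\varepsilon_B\preceq\ell$ uniformly over the $O(1/h)$ points of $I\cap\ell\mathbb Z$. Over an interval of length $\ell$, this sum changes by at most $\ell\max_B|\varepsilon_B|\preceq\ell$. The total error is therefore $\preceq\ell$, which proves (2.2). ∎

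#### 3.4.2 Proof of (2)

Let $X$ solve (1.1) with $f=f_1$. Write $\theta=1+\nu^{1/4+\epsilon}=(1-a)^{-2}$, so that $a\sim\nu^{1/4+\epsilon}$. We construct a solution of the equation with reaction $f_\theta$ and a small additional drift that ends at $X_1$ with high probability.

We identify functions on $D$ with their 2-periodic extensions that are odd in each variable. This class is closed under triple products, and on it $|\cdot|_r$ is equivalent to the periodic $H^r$ norm. Put $\delta=\epsilon/48$ and $r=\alpha-\delta>1$, so that $H^r$ is an algebra.

**Step 1: Regularity.** Let $\{P_j\}_{j\ge0}$ be radial Littlewood–Paley projections, and let $s<\alpha-1$ and $\beta<1/2$. As in (3.6), $\sup_t\|X_t\|_{C^s}=O_{\mathbf P}(1)$. Using Lemma 1 and $\partial_t(X-Z)=\nu\Delta(X-Z)+f_1(X)$, we find $C_\nu=O_{\mathbf P}(1)$ such that

$$
\|P_jX_t\|_\infty\le C_\nu2^{-js}\quad(j\ge0),\qquad
\|P_j(X_t-X_{t'})\|_\infty\le C_\nu2^{-js}|t-t'|^\beta\quad(4^j\le1/\nu).\tag{3.20}
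$$

The $l$-th coefficient of $Z_t-Z_{t'}$ has variance at most $\sigma^2\mu_l^{-\alpha}\{|t-t'|\wedge(\nu\mu_l)^{-1}\}$. Hence $\mathbb E|Z_t-Z_{t'}|_r^2\lesssim\nu^{-1}|t-t'|^{\delta/2}$. Gaussian moment bounds, Kolmogorov's criterion, (3.2) and Gronwall's inequality give

$$
\sup_t|X_t|_r=O_{\mathbf P}(\nu^{-1/2}).\tag{3.21}
$$

**Step 2: An adapted approximation of $X$.** Set $X_t=0$ for $t<0$. Let $d_j=4^j\sqrt\nu$, and let $j_*$ be the largest $j$ with $d_j\le1$. Define

$$
U_t=\sum_{j\le j_*}\Bigl(1\wedge\frac{1-t}{d_j}\Bigr)\frac1{d_j}\int_{t-d_j}^tP_jX_{t'}\,dt',\qquad E=X-U,\qquad \varpi_t=(1-t+\sqrt\nu)^{-1/2}.
$$

Then $U$ is adapted, $U_0=U_1=0$, and $\|U\|_\infty+\|E\|_\infty=O_{\mathbf P}(1)$.

Note that $2^j=\nu^{-1/4}d_j^{1/2}$, and that $d_j^{-1/2}\lesssim\varpi_t$ when $1-t<d_j$. From (3.20) and $\alpha\ge2$ we obtain

$$
\begin{aligned}
|\partial_tU_t|_\alpha&\preceq\sum_{j\le j_*}2^j\bigl(d_j^{-1/2}+d_j^{-1}\mathbf 1\{1-t<d_j\}\bigr)\preceq\nu^{-1/4}\varpi_t,\\
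\|E_t\|_\infty&\preceq\sum_{j\le j_*}2^{-j}\bigl(d_j^{1/2}+\mathbf 1\{1-t<d_j\}\bigr)+2^{-j_*}\preceq\nu^{1/4}\varpi_t,\\
|U_t|_\alpha+\nu|\Delta U_t|_\alpha&\preceq\nu^{-1/4}.
\end{aligned}\tag{3.22}
$$

**Step 3: Cancellation of the leading term.** The process $Y=X-aU=(1-a)U+E$ satisfies $Y_0=0$, $Y_1=X_1$ and

$$
dY=\{\nu\Delta Y+f_\theta(Y)+F\}\,dt+\sigma\,dW^Q,\qquad
F=a(-\partial_tU+\nu\Delta U+U)+\theta Y^3-X^3 .
$$

Since $\theta(1-a)^2=1$, the terms linear in $E$ cancel:

$$
\theta Y^3-X^3=-aU^3+\frac{3a}{1-a}UE^2+(\theta-1)E^3 .
$$

By (3.21) and (3.22), $\|E_t\|_\infty|E_t|_r\preceq\nu^{-1/4}\varpi_t$. So (3.2) yields $|F_t|_r\preceq a\nu^{-1/4}\varpi_t$. Consequently the event

$$
A=\bigl\{|F_t|_r\le\nu^{\epsilon/2}\varpi_t\ \text{ and }\ |Y_t|_r\le\nu^{-1}\ \text{ for all }t\bigr\}
$$

has probability tending to one. Let $\overline F_t$ and $\overline Y_t$ equal $F_t$ and $Y_t$ when the respective bound holds at time $t$, and zero otherwise.

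**Step 4: Removal of the highest frequencies.** Girsanov's theorem requires a bound in $|\cdot|_\alpha$, whereas $F$ is controlled only in $|\cdot|_r$. Let $\Pi_t$ project onto the modes with $\mu_l>(\nu(1-t))^{-16}$, and consider

$$
R_t=-\int_0^tS_{\nu(t-t')}\frac{\Pi_{t'}F_{t'}^R}{1-t'}\,dt',\qquad
F_t^R=\overline F_t+f_\theta(\overline Y_t)-f_\theta\bigl(\overline Y_t+(1-t)R_t\bigr).\tag{3.23}
$$

We have $|S_{\nu t}v|_\alpha\le(\nu t)^{-1/2}|v|_{\alpha-1}$ and $|\Pi_tv|_{\alpha-1}\le(\nu(1-t))^4|v|_r$. So the integral in (3.23) has $|\cdot|_\alpha$-norm at most $2\nu^{7/2}\sup_t|F_t^R|_r$.

On the unit ball of the norm $\sup_t|R_t|_\alpha$, the algebra property gives $|F_t^R-F_t^{R'}|_r\lesssim\nu^{-2}|R_t-R_t'|_\alpha$. Also $|\overline F_t|_r\le\nu^{-1/4}$. Thus (3.23) defines a contraction on this ball. Its fixed point is adapted, as a limit of Picard iterates, and satisfies the deterministic bounds

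$$
|R_t|_\alpha\lesssim\nu^3,\qquad |F_t^R|_r\lesssim\nu^{\epsilon/2}\varpi_t .
$$

Define $u_t=(1-\Pi_t)F_t^R-R_t$. Since $|(1-\Pi_t)v|_\alpha\le(\nu(1-t))^{-8\delta}|v|_r$,

$$
\int_0^1|u_t|_\alpha^2\,dt\lesssim\nu^{\epsilon-16\delta}\int_0^1\frac{t^{-16\delta}}{t+\sqrt\nu}\,dt\lesssim\nu^{\epsilon-24\delta}=\nu^{\epsilon/2}.
$$

Let $X'$ solve (1.1) with reaction $f_\theta$, initial value zero and additional drift $u$. On $A$, the process $Y_t+(1-t)R_t$ solves the same equation, so $X_1'=Y_1=X_1$ there. By (3.3) and Pinsker's inequality, the total variation distance in the theorem is at most $\mathbf P(A^c)+C\nu^{\epsilon/4}$, which tends to zero. ∎
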